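# SERIES TWO-STAGE LEAST SQUARES WITH PREDETERMINED INSTRUMENTS: ONE INSTRUMENT VERSUS TWO

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

MOMENT RESTRICTIONS FOR TIME SERIES usually come with predetermined instruments. The residual cannot be predicted from current and past instruments, but it may affect future ones, as in Hansen and Singleton (1982). Newey (1991) motivates his uniform convergence conditions partly by dependent data, yet his Corollary 4.2, on the nonparametric two-stage least squares criterion, is for i.i.d. observations. That corollary restricts the growth of the number $K$ of series terms only by $K/n\to0$, and has no eigenvalue condition. The stochastic equicontinuity half of its proof works for any stationary process. The pointwise half conditions on the whole sequence of instruments, which fails under feedback. This paper asks how many series terms are allowed when the instruments are predetermined and the data are merely stationary and ergodic.

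The answer depends on the number of instruments. (i) If one instrument enters through power series, Fourier series, or splines, then $K/n\to0$ still gives consistency, under the usual compactness, moment, Lipschitz, approximation, and identification conditions. (ii) With two instruments no growth rate is slow enough. For every $K(n)\to\infty$ there is a strongly identified linear model in which the estimator converges, along a subsequence, to the ordinary least squares limit. This happens for additive power series, Fourier series, and splines of degree at least one.

The positive result rests on a finite sample inequality. Let $W$ be the projection matrix for $K$ powers of a scalar regressor, and let $\varepsilon$ be a vector of sub-Gaussian martingale differences. For $2\le K\le n$, the worst case of $E[\varepsilon'W\varepsilon]$ over all feedback rules is shown to be of exact order $K\log(en/K)$.

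Earlier bounds on this quadratic form depend on the regressor matrix $P$. Lai and Wei (1982) bound it, for fixed $K$, in terms of the logarithm of the largest eigenvalue of $P'P$. Abbasi-Yadkori, Pál, and Szepesvári (2011) bound a ridge version in terms of a log determinant. Both logarithms are of order $n$ already for the regressors $(1,2^t)$. Time series results for growing $K$, such as Chen and Christensen (2015), use mixing and eigenvalue conditions to keep $P'P/n$ near its expectation. The closest work is Chen, Qian, Rakhlin, and Zhivotovskiy (2026). They show that with unrestricted predetermined regressors an $O(\log n)$ bound holds when $P$ has one column, and that no sublinear bound holds when it has two. The inequality here allows any number of columns, provided they are series terms in a single variable.

Section 2 gives the inequality, Section 3 the consistency theorem, and Section 4 the counterexamples.

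## 2. GENERIC BOUNDS FOR SERIES PROJECTIONS

Let $\mathcal G_K$ be a linear space spanned by $K$ functions of $x$. Let $W=P(P'P)^-P'$ be the orthogonal projection onto $\{(g(x_1),\dots,g(x_n))':g\in\mathcal G_K\}$. For any $n$-vector $\varepsilon$,

$$\varepsilon'W\varepsilon=\max_{g\in\mathcal G_K}\sum_{t=1}^n\{2g(x_t)\varepsilon_t-g(x_t)^2\}.\tag{2.1}$$

Four types of space will be considered. In the first three $x$ is a scalar.

- *Power series:* polynomials of degree less than $K$.
- *Fourier series:* trigonometric polynomials of period one and degree at most $(K-1)/2$, for odd $K$.
- *Splines:* splines of fixed order $r$ (degree $r-1$), with nonrandom knots, on an interval containing the data.
- *Cellwise polynomials:* the range of a vector $x$ is split into $L$ nonrandom Borel cells. On each cell, $g$ is a polynomial of degree less than $r$ in one nonrandom real Borel index $u(x)$. Here $K=Lr$, and both factors may grow.

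Let $\{\mathcal F_t\}$ be a filtration.

**ASSUMPTION 1** (Predetermined Instruments): *$x_t$ is $\mathcal F_{t-1}$-measurable.*

**ASSUMPTION 2** (Sub-Gaussian Errors): *$\varepsilon_t$ is $\mathcal F_t$-measurable, and $E[\exp(\lambda\varepsilon_t)\mid\mathcal F_{t-1}]\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$.*

Nothing else is required of $x_t$. It may be nonstationary or explosive, and $P'P$ may be singular.

**THEOREM 2.1:** *There is an absolute constant $C$ such that, for power series under Assumptions 1 and 2, all $1\le K\le n$, and all $s\ge0$,*

$$\Pr\big(\varepsilon'W\varepsilon>C\sigma^2\{K\log(en/K)+s\}\big)\le e^{-s}.\tag{2.2}$$

*In particular, $E[\varepsilon'W\varepsilon]\le 2C\sigma^2K\log(en/K)$.*

All proofs are collected in the Appendix. With strictly exogenous regressors and uncorrelated errors of variance $\sigma^2$, the expectation is at most $\sigma^2K$. The next result shows that the extra logarithm cannot be removed under feedback. A *random sign* equals $1$ or $-1$ with equal probability.

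**THEOREM 2.2:** *There is an absolute constant $c>0$ with the following property. For $2\le K\le n$ and independent random signs $\varepsilon_t$, there are scalars $x_t$, depending only on $\varepsilon_1,\dots,\varepsilon_{t-1}$, for which the power series projection satisfies $E[\varepsilon'W\varepsilon]\ge cK\log(en/K)$.*

The other three spaces reduce to power series.

**COROLLARY 2.3:** *Theorem 2.1 also holds for Fourier series and cellwise polynomials. It holds for splines with $C$ depending only on the order $r$.*

The proof of Theorem 2.1 constructs a sequential cover, in the sense of Rakhlin, Sridharan, and Tewari (2015). This is a short list of nonanticipating rules, one of which tracks any given polynomial that is bounded at the data. Such a polynomial can be arbitrarily large between data points, so its coefficients cannot simply be rounded. However, the intervals on which it stays moderate have "local degrees" that sum to $O(K)$, whatever their lengths and positions (Lemma A.1). The location and scale of each interval can then be described in terms of two observations that have already occurred. The use of the equilibrium measure to apportion degree is in the spirit of the Bernstein inequality in Totik (2001).

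These bounds also apply to series regression. If $y_t=g_0(x_t)+\varepsilon_t$, the sum of squared in-sample estimation errors of the least squares fit is

$$\min_{g\in\mathcal G_K}\sum_t\{g(x_t)-g_0(x_t)\}^2+\varepsilon'W\varepsilon.$$

Thus (2.2) is an oracle inequality for nonparametric first order autoregression with sub-Gaussian errors, stationary or not.

## 3. CONSISTENCY OF NONPARAMETRIC TWO-STAGE LEAST SQUARES

Let $\rho(z,\theta)$ be a residual, let $x_t$ be a subvector of the observation $z_t$, and put $\rho(\theta)=(\rho(z_1,\theta),\dots,\rho(z_n,\theta))'$. The criterion of Newey (1991) and Newey and Powell (2003), and its population analog, are

$$\hat Q_n(\theta)=\rho(\theta)'W\rho(\theta)/n,\qquad Q(\theta)=E[\mu(x_t,\theta)^2],\tag{3.1}$$

where $\mu(x,\theta)=E[\rho(z_t,\theta)\mid x_t=x]$. Let $\hat\theta$ satisfy $\hat Q_n(\hat\theta)\le\inf_\Theta\hat Q_n+o_p(1)$. From here on, $\mathcal F_{t-1}=\sigma(x_t,z_{t-1},z_{t-2},\dots)$.

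**ASSUMPTION 3** (Dynamic Moment Restriction): *$\{z_t\}$ is stationary and ergodic, $E[\rho(z_t,\theta_0)^2]<\infty$, and $E[\rho(z_t,\theta_0)\mid\mathcal F_{t-1}]=0$.*

**ASSUMPTION 4** (Compactness and Lipschitz Condition): *$(\Theta,d)$ is a compact metric space containing $\theta_0$, and $|\rho(z,\tilde\theta)-\rho(z,\theta)|\le b(z)h(d(\tilde\theta,\theta))$. Here $E[b(z_t)^2]<\infty$, $h(0)=0$, and $h$ is continuous at zero.*

**ASSUMPTION 5** (Approximation): *Whenever $E[g(x_t)^2]<\infty$, there are $g_K\in\mathcal G_K$ with $E[\{g(x_t)-g_K(x_t)\}^2]\to0$.*

**THEOREM 3.1:** *Suppose Assumptions 3–5 hold, $\mathcal G_K$ is of one of the four types in Section 2, $K\to\infty$, and $K/n\to0$. Then*

$$\hat Q_n(\theta_0)=o_p(1),\qquad\sup_{\theta\in\Theta}\{Q(\theta)-\hat Q_n(\theta)\}^+=o_p(1).\tag{3.2}$$

*If $\theta_0$ is the only zero of $Q$, then $\hat\theta\to_p\theta_0$. If $E[\rho(z_t,\theta)\mid\mathcal F_{t-1}]=\mu(x_t,\theta)$ for every $\theta$, then $\sup_\Theta|\hat Q_n-Q|=o_p(1)$.*

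One-sided convergence is all that consistency needs, so the instrument does not have to summarize the past. There is no mixing condition, and the instrument need not have a density.

The rate cannot be improved even for i.i.d. data. With power series, a continuously distributed instrument, and a bounded residual of conditional variance one, $\hat Q_n(\theta_0)$ is bounded and has mean $K/n$ for $K\le n$.

Cellwise polynomials allow several instruments, as long as all but one enter only through the cells. The next section shows what can happen otherwise.

## 4. COUNTEREXAMPLES

Let $\varepsilon_t$ be independent random signs, and consider

$$y_t=w_t\theta_0+\varepsilon_t,\qquad w_t=1+\varepsilon_t,\qquad\theta_0=0,\qquad\Theta=[0,1],\tag{4.1}$$

with $z_t=(y_t,w_t,x_t)$ and $\rho(z,\theta)=y-w\theta$. If $\varepsilon_t$ is independent of $x_t$, then $Q(\theta)=\theta^2$, and the constant alone is a valid and strong instrument. Ordinary least squares converges to $1/2$.

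**THEOREM 4.1:** *Let $\mathcal G_K$ be power series, Fourier series, or splines of fixed order $r\ge2$ with equally spaced knots on $[0,1]$. Let $K=K(n)\to\infty$ at any rate. In each of the following two cases there is a stationary ergodic process satisfying (4.1), and a subsequence of sample sizes, along which*

$$\sup_{\theta\in\Theta}|\hat Q_n(\theta)-\theta^2-(1-\theta)^2|\to_p0\quad\text{and}\quad\hat\theta\to_p1/2.\tag{4.2}$$

*(a) $x_t$ is uniform on $[0,1]^2$ and $\varepsilon_t$ is independent of $\mathcal F_{t-1}$. The first stage uses any space containing all $g_1(x^{(1)})+g_2(x^{(2)})$ with $g_1,g_2\in\mathcal G_K$.*

*(b) $x_t$ is uniform on $[0,1]$ and $\varepsilon_t$ is independent of $x_t$. The first stage uses $\mathcal G_K$.*

*In both cases $z_t$ is a function of current and past i.i.d. shocks. If $K(n)\ge n^\gamma$ for some $0<\gamma<1$, the process can be chosen so that, for every $0<\gamma'<\gamma$,*

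$$\big\|z_t-E[z_t\mid\text{shocks dated }t-m,\dots,t]\big\|_{L^2}=O(m^{-\gamma'}).\tag{4.3}$$

Part (a) shows that Theorem 3.1 does not extend to series in two instruments, even without interactions. Mapping the square to the interval by a Borel isomorphism shows that it does not extend to arbitrary approximating functions of one instrument either. Part (b) shows that Assumption 3 cannot be weakened to $E[\rho(z_t,\theta_0)\mid x_t]=0$. For $\gamma>1/2$, (4.3) is near epoch dependence of size $-1/2$, as in Gallant and White (1988).

The mechanism in (a) is that two variables with a common explosive root can reproduce the errors. It is known from Phillips and Magdalinos (2013), and is related to the lower bound of Chen et al. (2026). Here it is embedded in the digits of a bounded stationary process. Constructions on successive time scales were used to show inconsistency under ergodicity by Györfi and Lugosi (1992) and Adams and Nobel (1998), and (b) is an example of that kind.

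## APPENDIX

Below, $C$ is a constant that may change from line to line. It is absolute unless stated otherwise.

**LEMMA A.1:** *Let $g$ be a polynomial of degree at most $K$. Suppose $|g|\le1$ on finitely many disjoint intervals $I_j=[a_j,a_j+\ell_j]$, with $\ell_j>0$. Let $D_j=\{\zeta\in\mathbb C:|\zeta-a_j|\le8\ell_j\}$. Then $\sum_j\log^+\max_{D_j}|g|\le CK$.*

PROOF: Let $I=\bigcup_jI_j$. There are a probability measure $\omega$ on $I$ and a constant $c$ such that

$$G(\zeta)=\int\log|\zeta-s|\,d\omega(s)+c$$

is nonnegative on $\mathbb C$, vanishes on $I$, and satisfies $|g|\le e^{KG}$ on $\mathbb C$. This follows from Frostman's theorem, regularity of intervals, and the Bernstein–Walsh lemma; see Ransford (1995, Sections 3.3, 4.2, and 5.5).

Since $\omega$ lives on the real line, $G(x+iy)$ is an increasing function of $|y|$. Also, $G$ is positive and harmonic in the upper half plane. Fix $0<y<\min_j\ell_j$. For every $x\in I_j$,

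$$\max_{D_j}G\le\max_{|x'-a_j|\le8\ell_j}G(x'+8i\ell_j)\le C\,G(x+8i\ell_j)\le C\,\frac{8\ell_j}{y}\,G(x+iy).$$

The last two steps are Harnack's inequality in the half plane, applied horizontally and then vertically. Average over $x\in I_j$ and sum over $j$. Because $G=0$ on $I$ and $G(x+iy)\ge G(x)$ for all real $x$,

$$\sum_j\max_{D_j}G\le8C\int_{\mathbb R}\frac{G(x+iy)-G(x)}{y}\,dx=8C\iint\frac1{2y}\log\Big(1+\frac{y^2}{(x-s)^2}\Big)dx\,d\omega(s)=8C\pi.$$

*Q.E.D.*

**LEMMA A.2:** *Let $k\ge1$ be an integer and let $\Lambda\ge2$. Let $f$ be a real polynomial with $|f(0)|=1$, $|f|\le1$ on $[0,1]$, and $|f(\zeta)|\le e^k$ for $|\zeta|\le8$. Then $|f'|\le e^k$ on $[0,1]$. Moreover, there is a real polynomial $q$ of degree at most $17k$ such that $|q|\le2\Lambda$ on $[0,1]$, and $|f-q|\le\Lambda^{-2}$ on $\{x\in[0,1]:|f(x)|\le1/\Lambda\}$.*

PROOF: The first claim is Cauchy's estimate. If $\Lambda<e^{17k}$, let $q$ be the Taylor polynomial at zero of degree $17k$. Its error on $[0,1]$ is at most $e^k8^{-17k}\le e^{-34k}\le\Lambda^{-2}$.

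Now suppose $\Lambda\ge e^{17k}$. Let $B$ be the real monic polynomial whose zeros are those of $f$ in $|\zeta|\le2$, with multiplicity. By Jensen's formula, $\deg B\le k$. Since $|B|\ge1$ on $|\zeta|=8$, the polynomial $F=f/B$ satisfies $|F|\le e^k$ for $|\zeta|\le8$. Also $|F(0)|\ge2^{-k}$. Hence $k-\log|F|$ is nonnegative and harmonic in $|\zeta|<2$, and is at most $2k$ at zero. By Harnack's inequality it is at most $6k$ on $[0,1]$, so $|B|\le e^{5k}|f|$ there.

Divide to get $f=B^3H+q$, with $\deg q<3\deg B$ (and $q=0$ if $B=1$). For $x\in[0,1]$,

$$H(x)=\frac1{2\pi i}\oint_{|\zeta|=8}\frac{f(\zeta)\,d\zeta}{B(\zeta)^3(\zeta-x)}.$$

The term involving $q$ integrates to zero, because it is $O(|\zeta|^{-2})$ and has all its poles inside the circle. Thus $|H|\le(8/7)e^k$ on $[0,1]$, and there $|f-q|\le e^{17k}|f|^3\le\Lambda|f|^3$. Both bounds follow. *Q.E.D.*

For $T\subset\{1,\dots,n\}$, a Borel map $v:\mathbb R^T\to\mathbb R^T$ is called *nonanticipating* if $v_t(x)$ depends only on the $x_s$ with $s\le t$.

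**LEMMA A.3:** *Let $1\le K\le n$, $\Lambda\ge2$, and $T\subset\{1,\dots,n\}$. There is a set $\mathcal V_T$ of at most $(en/K)^{2K}\Lambda^{CK}$ nonanticipating maps with the following property. For every $x\in\mathbb R^T$ and every real polynomial $g$ of degree less than $K$ with $\max_T|g(x_t)|\le1$, some $v\in\mathcal V_T$ satisfies $\max_T|g(x_t)-v_t(x)|\le2/\Lambda$.*

PROOF: Each pair $(x,g)$ will be assigned a message, and each message will define a nonanticipating map. For $k\ge1$, consider the polynomials of degree at most $17k$ that are bounded by $2\Lambda^2$ on $[0,1]$. Fix a $1/\Lambda$-net $\mathcal N_k$ for this set in the supremum norm. By comparison of volumes, it can be taken to have at most $(1+4\Lambda^3)^{17k+1}$ elements.

*The intervals.* Suppose $g$ is not constant. Let $I_j=[a_j,a_j+\ell_j]$ be the components of $\{x\in\mathbb R:|g(x)|\le\Lambda\}$ that contain a data point. They have positive length and $|g|=\Lambda$ at their endpoints, so there are fewer than $K$ of them. Apply Lemma A.1 to $g/\Lambda$. It gives integers $k_j\ge1$, with $\sum_jk_j\le CK$, such that Lemma A.2 applies to $f(\zeta)=g(a_j+\ell_j\zeta)/\Lambda$ with $k=k_j$. Put $\gamma_j=e^{-k_j}\Lambda^{-2}$. Lemma A.2 yields three facts.

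1. Every data point in $I_j$ is at least $e^{-k_j}\ell_j/2\ge2\gamma_j\ell_j$ from both endpoints.
2. At points of $I_j$ at most $\gamma_j\ell_j$ apart, the values of $g$ differ by at most $1/\Lambda$.
3. Some polynomial $q_j$ of degree at most $17k_j$, bounded by $2\Lambda^2$ on $I_j$, is within $1/\Lambda$ of $g$ at all data points in $I_j$.

*The message.* The *opening date* $s_j$ is the first $t\in T$ with $x_t\in I_j$, and $x_{s_j}$ is the *opening point*. Attach to this date a number in $\Lambda^{-1}\mathbb Z\cap[-1,1]$ within $1/\Lambda$ of $g(x_{s_j})$.

The *scaling date* $t_j$, if there is one, is the first $t\in T$ with $x_t\in I_j$ and $|x_t-x_{s_j}|>\gamma_j\ell_j$. Put $\delta_j=\gamma_j|x_{t_j}-x_{s_j}|$, so that $\gamma_j^2\ell_j<\delta_j\le\gamma_j\ell_j$. Let

$$I_j'=[x_{s_j}-m_j\delta_j,\ x_{s_j}+m_j'\delta_j]$$

be the largest subinterval of $I_j$ of this form with integers $m_j,m_j'$. Then $0\le m_j,m_j'\le\gamma_j^{-2}$. By fact 1, $I_j'$ contains all data points in $I_j$. Attach to the scaling date:

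- the integers $k_j,m_j,m_j'$;
- the sign of $x_{s_j}-x_{t_j}$;
- an element of $\mathcal N_{k_j}$ that is within $1/\Lambda$ of $q_j$ when $I_j'$ is identified with $[0,1]$ by the increasing affine map.

The message consists of the set of opening dates, the set of scaling dates, and their attachments. For constant $g$, use only one opening date, the first in $T$.

*The map.* At date $t$, first read any attachment. At a scaling date $t_j$, recover $x_{s_j}$ as the nearest earlier opening point on the indicated side. This is correct because $I_j$ contains no other opening point. Then construct $\delta_j$ and $I_j'$.

If $x_t$ lies in an interval constructed so far, let $v_t$ be the value at $x_t$ of that interval's net polynomial. Otherwise, let $v_t$ be the number attached to the nearest opening point with date at most $t$. For inputs on which these instructions become undefined or ambiguous, output zero from that date on. This map is nonanticipating.

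To check its accuracy, let $x_t\in I_j$. If $t_j$ exists and $t\ge t_j$, then $x_t$ lies in $I_j'$ and in no other constructed interval, and fact 3 gives the bound. Otherwise $x_t$ lies in no constructed interval, and $|x_t-x_{s_j}|\le\gamma_j\ell_j$. By fact 1 the nearest opening point is then $x_{s_j}$, and fact 2 gives the bound.

*The count.* Each set of dates has at most $\sum_{l\le K}\binom nl\le(en/K)^K$ possibilities. There are at most $(2\Lambda+1)^K$ choices of opening values, and at most $2^{CK}$ sequences of positive integers $k_j$ with sum at most $CK$. Given $k_j$, the other attachments at a scaling date have at most

$$2(1+e^{2k_j}\Lambda^4)^2(1+4\Lambda^3)^{17k_j+1}\le\Lambda^{Ck_j}$$

possibilities. Multiplying these numbers gives the result. *Q.E.D.*

PROOF OF THEOREM 2.1: Take $\sigma=1$ and $\Lambda=2n/K$. Choose $g\in\mathcal G_K$ with $\sum_tg(x_t)^2=K$ and $\sum_tg(x_t)\varepsilon_t=\sqrt K\,\|W\varepsilon\|$. There is a set $S$ of $K$ dates such that $|g(x_t)|\le1$ on its complement $T$. Take $v\in\mathcal V_T$ from Lemma A.3. It is within $K/n$ of $g(x_t)$ on $T$, so $\sum_Tv_t^2\le4K$.

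Let $\varepsilon_S$ be the subvector indexed by $S$, and let $M=\max_{|S|=K}\|\varepsilon_S\|$. Note that $(K/n)\|\varepsilon\|^2\le M^2$. By the Cauchy–Schwarz inequality,

$$\sqrt K\,\|W\varepsilon\|\le\sqrt K\,\|\varepsilon_S\|+\frac K{\sqrt n}\|\varepsilon\|+\sum_Tv_t\varepsilon_t\le2\sqrt K\,M+\sum_Tv_t\varepsilon_t.\tag{A.1}$$

Now fix a nonrandom $S$ and a map $v\in\mathcal V_T$. Integrating Assumption 2 over $\lambda\sim N(0,1/2)$ gives $E[\exp(\varepsilon_t^2/4)\mid\mathcal F_{t-1}]\le\sqrt2$. Hence $\Pr(\|\varepsilon_S\|^2>u)\le2^{K/2}e^{-u/4}$.

By Assumption 1, $v_t$ is $\mathcal F_{t-1}$-measurable. Therefore $E\exp(\lambda\sum_Tv_t\varepsilon_t-\lambda^2\sum_Tv_t^2/2)\le1$, and

$$\Pr\Big(\sum_Tv_t\varepsilon_t>\sqrt{Ku},\ \sum_Tv_t^2\le4K\Big)\le e^{-u/8}.$$

By (A.1) and a union bound over $S$ and $v$,

$$\Pr(\varepsilon'W\varepsilon>9u)\le(en/K)^{CK}e^{-u/8}.$$

This gives (2.2), and integration gives the bound on the mean. *Q.E.D.*

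**LEMMA A.4:** *Let $c_t\in\{1,\dots,L\}$ and $u_t\in\mathbb R$. Let $R$ be the maximum in (2.1) when $g(x_t)$ is replaced by $q_{c_t}(u_t)$, for polynomials $q_1,\dots,q_L$ of degree less than $r$. Let $R_\delta$ be $\varepsilon'W\varepsilon$ for power series with $Lr$ terms at the points $c_t+\delta u_t$. Then $R\le\liminf_{\delta\downarrow0}R_\delta$.*

PROOF: Given $q_1,\dots,q_L$, Hermite interpolation provides $g_\delta$ of degree less than $Lr$ whose Taylor polynomial of degree $r-1$ at each $c\in\{1,\dots,L\}$ is $q_c((x-c)/\delta)$. The coefficients of $g_\delta$ are $O(\delta^{1-r})$. Thus $g_\delta(c+\delta u)=q_c(u)+O(\delta)$ for fixed $u$. Now use (2.1). *Q.E.D.*

PROOF OF THEOREM 2.2: Split the dates into $L=\lfloor K/2\rfloor$ consecutive groups, each of length at least $N=\lfloor n/L\rfloor\ge\max(2,n/K)$. Let $c_t$ be the group number, and put $\ell=\max(1,\lfloor\log_4N\rfloor)$. Each group contains $2^\ell$ consecutive blocks of length $\ell$.

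In the $b$th block of a group set $u_t=3^b$, unless an earlier block of that group had all errors equal to one. At all other dates set $u_t=0$. With probability at least $1/2$, a given group contains a block of ones. If the first such block is the $b$th, then, summing over that group,

$$\sum u_t\varepsilon_t\ge\ell\,3^b/2,\qquad\sum u_t^2\le(9/8)\,\ell\,9^b.$$

The group then contributes at least $2\ell/9$ to $R$ in Lemma A.4, with $r=2$. Hence $E[R]\ge L\ell/9$. By that lemma and Fatou's lemma, $x_t=c_t+\delta u_t$ gives $E[\varepsilon'W\varepsilon]\ge L\ell/10$ for some $\delta>0$. This is at least $cK\log(en/K)$. *Q.E.D.*

PROOF OF COROLLARY 2.3: The power series projection does not change once the number of terms exceeds $n$. So, for $a\ge1$, (2.2) holds for power series with at most $aK$ terms if $C$ is replaced by $aC$. When $c_t$ and $u_t$ are predetermined, so is $c_t+\delta u_t$. Lemma A.4 and Fatou's lemma therefore give the same bound for cellwise polynomials. Splines are cellwise polynomials with at most $rK$ terms.

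For Fourier series, write $K=2k+1$ and split the circle $\mathbb R/\mathbb Z$ into eight equal arcs. On the arc with center $x_0$, put $u=\tan\pi(x-x_0)$, so that $|u|<1/4$. On that arc each $g\in\mathcal G_K$ equals $q(u)/(1+u^2)^k$, with $\deg q\le2k$.

Let $p$ be the Taylor polynomial of $(1+u^2)^{-k}$ of degree $k+1$. Cauchy's estimate on $|u|=1/2$ gives, for $|u|\le1/4$,

$$|p(u)(1+u^2)^k-1|\le(17/16)^k(4/3)^k2^{-k-1}\le1/2.$$

Thus $g(x_t)=\phi_tq(u_t)p(u_t)$, where $\phi_t\in[2/3,2]$ is predetermined and does not depend on $g$. Use the formula $\varepsilon'W\varepsilon=\max_g(\sum_tg(x_t)\varepsilon_t)^2/\sum_tg(x_t)^2$. It shows that $\varepsilon'W\varepsilon$ is at most $9/4$ times the corresponding form for cellwise polynomials with $16K$ terms and errors $\phi_t\varepsilon_t$. These errors satisfy Assumption 2 with $2\sigma$ in place of $\sigma$. *Q.E.D.*

PROOF OF THEOREM 3.1: Fix $\theta$, and write $\rho_t=\rho(z_t,\theta)$ and $\mu_t=\mu(x_t,\theta)$. By Assumption 5, take $g_K\in\mathcal G_K$ converging to $\mu(\cdot,\theta)$ in mean square. Then $2g_K(x_t)\rho_t-g_K(x_t)^2\to2\mu_t\rho_t-\mu_t^2$ in $L^1$. By (2.1), stationarity, and the ergodic theorem,

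$$\hat Q_n(\theta)\ge n^{-1}\sum_t(2\mu_t\rho_t-\mu_t^2)+o_p(1)=Q(\theta)+o_p(1).\tag{A.2}$$

Suppose next that $\eta_t=\rho_t-\mu_t$ satisfies $E[\eta_t\mid\mathcal F_{t-1}]=0$, as it does at $\theta_0$. Let $\varepsilon_t$ be $\eta_t1(|\eta_t|\le M)$ minus its conditional mean given $\mathcal F_{t-1}$. By Hoeffding's lemma, Assumption 2 holds with $\sigma=M$. Also $E(\eta_t-\varepsilon_t)^2\le E[\eta_1^21(|\eta_1|>M)]$. Theorem 2.1 or Corollary 2.3 gives

$$E\|W\eta\|^2/n\le CM^2(K/n)\log(en/K)+2E[\eta_1^21(|\eta_1|>M)],$$

where $C$ may depend on the spline order. Let $n\to\infty$ and then $M\to\infty$ to get $\|W\eta\|^2/n=o_p(1)$. Since $\|W\rho(\theta)\|\le(\sum_t\mu_t^2)^{1/2}+\|W\eta\|$, the ergodic theorem and (A.2) give $\hat Q_n(\theta)\to_pQ(\theta)$ at every such $\theta$. In particular, $\hat Q_n(\theta_0)=o_p(1)$.

To make these conclusions uniform, put $R_n=Q^{1/2}-\hat Q_n^{1/2}$. Projections and conditional expectations are contractions, so

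$$|R_n(\tilde\theta)-R_n(\theta)|\le B_nh(d(\tilde\theta,\theta)),$$

where $B_n=\{E[b(z_t)^2]\}^{1/2}+\{\sum_tb(z_t)^2/n\}^{1/2}=O_p(1)$. The same inequality holds for $R_n^+$. By Newey (1991, Corollary 2.2), random functions on a compact metric space that satisfy this inequality and are $o_p(1)$ at each point are $o_p(1)$ uniformly. By (A.2) this applies to $R_n^+$. Under the last hypothesis of the theorem it applies to $R_n$. Since $Q$ is continuous and bounded, (3.2) and the two-sided statement follow.

Finally, (3.2) gives

$$Q(\hat\theta)\le\hat Q_n(\hat\theta)+o_p(1)\le\hat Q_n(\theta_0)+o_p(1)=o_p(1).$$

If $\theta_0$ is the only zero of $Q$, consistency follows from continuity and compactness. *Q.E.D.*

**LEMMA A.5:** *For each type of space in Theorem 4.1 there are constants $\kappa$ and $C_N$ with the following property. If $N\ge1$ is an integer, $K\ge\kappa N$, and $0\le u<1$, then some $\psi\in\mathcal G_K$ satisfies*

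$$|\psi(x)-(x-c)|\le C_N(x-c)^2$$

*for all $x\in[0,1]$ and all $c=(l+u)/N$, $l=0,\dots,N-1$.*

PROOF: For power series, take the Hermite polynomial of degree at most $2N-1$ with value zero and slope one at each $l/N$, and translate it by $u/N$. For Fourier series, take $\psi(x)=\sin\{2\pi(Nx-u)\}/(2\pi N)$. In both cases Taylor's theorem gives the bound.

For splines, let $B_l$ be the B-splines. They are nonnegative, sum to one, and satisfy $x=\sum_l\xi_lB_l(x)$ for points $\xi_l$ in their supports. For $K\ge5rN$ the supports have length at most $1/(4N)$. Put $\psi=\sum_l(\xi_l-c_l)B_l$, where $c_l$ is a point of $(u+\mathbb Z)/N$ nearest to $\xi_l$. Then $|\psi|\le1$, and $\psi(x)=x-c$ when $|x-c|<1/(4N)$. So $C_N=32N^2$ suffices. *Q.E.D.*

PROOF OF THEOREM 4.1: *The process in (a).* Integers $M_j\ge2$ and probabilities $p_j>0$ will be chosen below. For $j\ge1$ and $t\in\mathbb Z$, let $\chi_{jt}$ be Bernoulli with mean $p_j$, and let $U_{jt}$ be uniform on $\{0,\dots,M_j-1\}^2$. These shocks and the $\varepsilon_t$ are all independent. Let $\tau=\tau_j(t)$ be the last $s\le t$ with $\chi_{js}=1$. With $A=j+1$ and $N_j=M_1\cdots M_{j-1}$, define

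$$V_{jt}=\Big(A^{t-\tau+1},\ \sum_{s=\tau}^{t-1}A^{t-s+1}\varepsilon_s\Big)',\qquad X_{jt}=(U_{j\tau}+V_{jt})\bmod M_j,\qquad x_t=\sum_{j\ge1}\frac{X_{jt}}{N_{j+1}}.$$

This process is a time-invariant function of i.i.d. shocks, so it is stationary and ergodic. Given all the $\varepsilon$'s and $\chi$'s, the digits $X_{1t},X_{2t},\dots$ are independent and uniform. Hence $x_t$ is uniform on the square. Since $x_t$ involves $\varepsilon_s$ only for $s<t$, the error $\varepsilon_t$ is independent of $\mathcal F_{t-1}$.

Put $\beta=A^{-1}(\sum_{s\ge\tau}A^{\tau-s}\varepsilon_s,\,-1)'$, which depends on $t$ only through $\tau$. Then $\beta'V_{jt}=\sum_{s\ge t}A^{t-s}\varepsilon_s$, so

$$|\beta'V_{jt}-\varepsilon_t|\le1/j,\qquad|\beta_1|+|\beta_2|\le3/j.\tag{A.3}$$

*The constants.* Given $M_1,\dots,M_{j-1}$, write $N=N_j$ and make the following choices in order.

1. Choose $n_j>n_{j-1}$ with $K(n_j)\ge\kappa N$, and set $p_j=1/(jn_j)$.
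2. Choose an integer $H_j\ge1$ such that, with probability at least $1-1/j$, both coordinates of $V_{jt}$ are at most $H_j-1$ in absolute value for $1\le t\le n_j$. The law of these variables does not involve $M_j$.
3. Choose $M_j\ge\max(4jH_j,\,C_NH_j^2)$.

*The fit.* With probability at least $1-3/j$, three events occur together: $\tau$ is the same for all $1\le t\le n_j$; the bound in step 2 holds; and both coordinates of $U=U_{j\tau}$ lie in $[H_j,M_j-1-H_j]$. On this event no reduction modulo $M_j$ takes place, so for $1\le t\le n_j$,

$$x_t=\frac{l_t+U/M_j}{N}+\frac{V_{jt}+r_t}{NM_j},\qquad l_t\in\{0,\dots,N-1\}^2,\quad r_t\in[0,1]^2.$$

For $a=1,2$, take $\psi_a$ from Lemma A.5 with $u=U^{(a)}/M_j$. Then

$$|NM_j\psi_a(x_t^{(a)})-V_{jt}^{(a)}|\le1+C_NH_j^2/(NM_j)\le2.$$

By (A.3), the additive function $g(x)=NM_j\{\beta_1\psi_1(x^{(1)})+\beta_2\psi_2(x^{(2)})\}$ satisfies $|g(x_t)-\varepsilon_t|\le7/j$ at all these dates. Therefore $\|\varepsilon-W\varepsilon\|^2/n\to_p0$ along $n=n_j$.

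The first stage contains the constants, and $\rho(z_t,\theta)=(1-\theta)\varepsilon_t-\theta$. It follows that $\hat Q_n(\theta)=\|\rho(\theta)\|^2/n+o_p(1)$ along $n_j$, uniformly in $\theta$. The law of large numbers for $\varepsilon_t$ now gives the first part of (4.2). The second part follows because the limit is uniquely minimized at $1/2$.

*Case (b).* Use scalar digits, with $V_{jt}=A\varepsilon_t$ and $\beta=1/A$. Given all the errors, $x_t$ is again uniform, so it is independent of $\varepsilon_t$. The remaining steps are unchanged.

*Near epoch dependence.* If $K(n)\ge n^\gamma$, take $n_j=\lceil(\kappa N_j)^{1/\gamma}\rceil$. The variable $X_{jt}1(\tau_j(t)\ge t-m)$ is a function of the shocks dated $t-m,\dots,t$. So, with $C$ now depending on $\kappa$, $\gamma$, and $\gamma'$, the left side of (4.3) is at most

$$\sqrt2\sum_jN_j^{-1}(1-p_j)^{m/2}\le C\sum_jN_j^{-1}(jn_j/m)^{\gamma'}\le Cm^{-\gamma'}\sum_jj^{\gamma'}N_j^{\gamma'/\gamma-1}.$$

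The last sum is finite because $N_j\ge2^{j-1}$. *Q.E.D.*

## REFERENCES

ABBASI-YADKORI, Y., D. PÁL, AND C. SZEPESVÁRI (2011): "Improved Algorithms for Linear Stochastic Bandits," *Advances in Neural Information Processing Systems*, 24.

ADAMS, T. M., AND A. B. NOBEL (1998): "On Density Estimation from Ergodic Processes," *Annals of Probability*, 26, 794–804.

CHEN, F., J. QIAN, A. RAKHLIN, AND N. ZHIVOTOVSKIY (2026): "Self-Normalized Martingales and Uniform Regret Bounds for Linear Regression," preprint.

CHEN, X., AND T. M. CHRISTENSEN (2015): "Optimal Uniform Convergence Rates and Asymptotic Normality for Series Estimators under Weak Dependence and Weak Conditions," *Journal of Econometrics*, 188, 447–465.

GALLANT, A. R., AND H. WHITE (1988): *A Unified Theory of Estimation and Inference for Nonlinear Dynamic Models*. Oxford: Basil Blackwell.

GYÖRFI, L., AND G. LUGOSI (1992): "Kernel Density Estimation from Ergodic Sample Is Not Universally Consistent," *Computational Statistics and Data Analysis*, 14, 437–442.

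HANSEN, L. P., AND K. J. SINGLETON (1982): "Generalized Instrumental Variables Estimation of Nonlinear Rational Expectations Models," *Econometrica*, 50, 1269–1286.

LAI, T. L., AND C. Z. WEI (1982): "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems," *Annals of Statistics*, 10, 154–166.

NEWEY, W. K. (1991): "Uniform Convergence in Probability and Stochastic Equicontinuity," *Econometrica*, 59, 1161–1167.

NEWEY, W. K., AND J. L. POWELL (2003): "Instrumental Variable Estimation of Nonparametric Models," *Econometrica*, 71, 1565–1578.

PHILLIPS, P. C. B., AND T. MAGDALINOS (2013): "Inconsistent VAR Regression with Common Explosive Roots," *Econometric Theory*, 29, 808–837.

RAKHLIN, A., K. SRIDHARAN, AND A. TEWARI (2015): "Sequential Complexities and Uniform Martingale Laws of Large Numbers," *Probability Theory and Related Fields*, 161, 111–153.

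RANSFORD, T. (1995): *Potential Theory in the Complex Plane*. Cambridge: Cambridge University Press.

TOTIK, V. (2001): "Polynomial Inverse Images and Polynomial Inequalities," *Acta Mathematica*, 187, 139–160.
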